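\documentclass[10pt,journal,twocolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\vs{\vspace{.3cm}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{How Fast Can the Secret-Bit Fraction\\ Approach One?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the best secret bit that two parties can filter out of $N$
samples of a finite distribution $P$ shared with an eavesdropper. Its
error is $1-\Lambda[P^N]$, where $\Lambda$ is the maximal extractable
secret-bit fraction of Jones and Masanes. For a decoupled eavesdropper
this error is either zero or bounded below by an exponential in $N$.
We show that this alternative fails in general. There is an explicit
distribution with rational probabilities whose error is positive for
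every $N$ and yet at most $2^{-2^{2^N}}$. Up to a constant factor in
the top exponent, no rational distribution has a smaller nonzero
error. For rational distributions the limit drops to a double
exponential if only one party has private randomness, and to a single
exponential if neither has. Our example attains all three limits. It
yields a bit with error $\epsilon$ at an optimal expected cost of
$\Theta(\log\log\log(1/\epsilon))$ samples, failed attempts included.
With irrational probabilities the convergence can be arbitrarily fast
without terminating. The triply exponential limit also holds, and is
attained, for the singlet fraction of quantum states with rational
entries.
\end{abstract}

\section{Introduction}

Two parties, Alice and Bob, who observe correlated data can often turn
it into a secret key by talking in public, even when an eavesdropper,
Eve, observes correlated data too \cite{maurer}. A key made from
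finitely many samples is usually slightly imperfect, and more samples
make it better. How quickly can it improve?

\vs Jones and Masanes \cite{JM} introduced a quantity suited to this
question. The secret-bit fraction $\lambda$ of a pair of bits is the
largest weight with which a perfect secret bit occurs in a convex
decomposition of their joint distribution with Eve. The maximal
extractable secret-bit fraction (MESBF), $\Lambda[P]$, is the supremum
of $\lambda$ over all protocols that act on one sample of $P$ and
succeed with positive probability. They computed $\Lambda[P^N]$ when
Eve is decoupled. If Alice and Bob are correlated, their formula gives
one of two behaviors: $\Lambda$ equals $1$ from the start, or it
approaches $1$ exponentially in $N$.

\vs Much of the later work asks whether any key can be distilled. This
includes a criterion based on $\Lambda$ \cite{MW}, a characterization
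by Chernoff information \cite{GGK}, and the recent construction of
bound information \cite{PGR}. Key agreement from a random number of
samples is studied in \cite{ZL}, with emphasis on the length of the
key.

\vs The work closest to our question is quantum, and goes back to the
limits on local filtering found in \cite{Kent,HHH}. Fang and Liu
\cite{FL} proved that purifying a full-rank state to error $\epsilon$,
with constant success probability, takes $\Omega(\log(1/\epsilon))$
copies. Regula \cite{Regula} proved this for every success probability
and every state of finite projective robustness. Thus superexponential
convergence is impossible for those states \cite[Cor.~A3]{RLW}. If all
non-entangling operations are allowed, the remaining states can be
purified arbitrarily well from one copy \cite[Thm.~5]{Regula}, so
there is again nothing between exponential error and zero error.
Error exponents for such enlarged classes of operations are studied in
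\cite{Shi}. These results leave open what \emph{local} operations can
do with the remaining states. We know of no earlier distribution or
state for which the optimal error was shown to be superexponentially
small but never zero.

\vs We show that such distributions exist, and find how far the effect
can go. Call $P$ \emph{rational} if all its probabilities are. Our
results are the following.
(a) For rational $P$, the error $1-\Lambda[P^N]$ is zero or at least
$2^{-2^{2^{O(N)}}}$. One exponential is removed from this bound for
each party who lacks private randomness.
(b) A rational distribution with four symbols per honest party has
nonzero, doubly exponentially small error.
(c) A larger rational distribution attains all three bounds in (a), up
to the constant multiplying $N$. Three samples of it give error at most
$2^{-2048}$, although no number of samples gives $\Lambda=1$. The
protocol can be made to succeed with probability above $1/500$ for
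every $N$.
(d) Without rationality there is no limit on the speed.
(e) Doubly and triply exponential convergence also occur for the
singlet fraction, and the latter is the limit for rational states.

\vs Section \ref{defs} fixes notation and states (a). Section
\ref{cond} gives a criterion for $\Lambda<1$ that survives taking
products. The two examples occupy Sections \ref{double} and
\ref{triple}. Sections \ref{irr} and \ref{quant} treat (d) and (e),
and we end with some open questions. Two lower bounds are proved in
the appendices.

\section{Definitions and basic results}\label{defs}

Let $P(a,b,e)$ be a probability distribution on finite alphabets. We
write $P\otimes Q$ for independent samples of $P$ and $Q$, and $P^N$
for $N$ samples of $P$. The norm $\|\cdot\|$ is the sum of the absolute
values of the entries, $\dd_x$ is a standard basis vector, $\one$ is
the all-ones vector, and logarithms have base $2$.

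A \emph{filtration} consists of nonnegative functions $f_0,f_1$ of
Alice's symbol and $g_0,g_1$ of Bob's. After a rescaling, $f_i(a)$ is
the probability that Alice outputs $i$ on seeing $a$; with the
remaining probability she rejects. The same holds for Bob. Define
vectors indexed by Eve's symbol,
\begin{equation}\label{u}
u_{ij}=\sum_{a,b}f_i(a)g_j(b)P(a,b,\cdot),
\end{equation}
and put
\begin{align}
Z&=\textstyle\sum_{i,j}\|u_{ij}\|,\nonumber\\
\Delta&=\|u_{00}-u_{11}\|+\|u_{01}\|+\|u_{10}\|.\label{DZ}
\end{align}
We consider only filtrations with $Z>0$. By \cite[Lemma 1]{JM} the
output has
\begin{equation}\label{lam}
\lambda=\frac2Z\sum_e\min[u_{00}(e),u_{11}(e)]=1-\frac{\Delta}{Z}.
\end{equation}

\vs{\it Definition 1 [Error with $r$ randomizing parties].} A party is
\emph{deterministic} if its two functions are indicators of disjoint
sets. For $r=0,1,2$, let $\eps_r[P]$ be the infimum of $\Delta/Z$ over
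filtrations in which at least $2-r$ parties are deterministic. Thus
\[
\eps_0[P]\ge\eps_1[P]\ge\eps_2[P]=1-\Lambda[P].
\]

Public discussion does not lower these numbers, by the argument of
\cite[Lemma 2]{JM}. Each transcript defines a filtration, in which a
party without private randomness is deterministic. Since Eve sees the
transcript, both $\Delta$ and $Z$ are sums over transcripts. Note also
that ignoring an independent sample changes neither $\Delta$ nor $Z$,
so $\eps_r[P\otimes Q]\le\eps_r[P]$.

\vs{\it Theorem 1.} For every rational $P$ there is a constant $K$
such that, for all $N\ge1$,
\begin{align*}
\eps_0[P^N]=0\quad&\text{or}\quad\eps_0[P^N]\ge2^{-KN},\\
\eps_1[P^N]=0\quad&\text{or}\quad\eps_1[P^N]\ge2^{-2^{KN}},\\
\eps_2[P^N]=0\quad&\text{or}\quad\eps_2[P^N]\ge2^{-2^{2^{KN}}}.
\end{align*}

The proof, in Appendix \ref{appA}, applies standard bounds for linear
and polynomial systems. It treats $P^N$ as an arbitrary table of
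exponential size and ignores the product structure. One might therefore
expect the last two bounds to be far too weak. We will see that they
are not.

\section{A sufficient condition for imperfect secrecy}\label{cond}

We need to prove $\Lambda[P^N]<1$ for all $N$ in cases where the gap is
extremely small. Since $\Lambda$ is a supremum, we must exclude
sequences of filtrations approaching a perfect bit as well as perfect
filtrations. We first reduce this to a compact problem, and then solve
that problem arithmetically.

\vs{\it Definition 2 [Block distributions].} In a \emph{block
distribution} Alice receives $(c,x)$ and Bob receives $(c,y)$, with the
same \emph{color} $c$. For a family $v=(v_c)$ of complex matrices, one
per color, put $\|v\|=\sum_c\|v_c\|$ and
\[
Pv=\sum_{c,x,y}v_c(x,y)\,P((c,x),(c,y),\cdot).
\]
Call $v$ \emph{simple} if every $v_c$ has rank at most one, and let
\[
\delta[P]=\min\{\|Pv\|: v\text{ simple},\ \|v\|=1\}.
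\]

The minimum exists by compactness. As $\|Pv\|\le\|v\|$, we have
$\delta[P]\le1$. A product of block distributions is a block
distribution whose colors are strings.

\vs{\it Lemma 1.} Let $P$ be a block distribution. For all complex
functions $f_0,f_1,g_0,g_1$, the quantities (\ref{DZ}) satisfy
$\Delta\ge\delta[P]^2Z/3$. In particular $\eps_2[P]\ge\delta[P]^2/3$.

\vs{\em Proof:} We may assume $\delta=\delta[P]>0$. The families
$v^{ij}_c(x,y)=f_i(c,x)g_j(c,y)$ are simple and $u_{ij}=Pv^{ij}$. Hence
$\|v^{01}\|+\|v^{10}\|\le\Delta/\delta$.

For each $c$, let $v_c$ be whichever of $v_c^{00}$ and $-v_c^{11}$ has
the larger norm, and let $v'_c$ be the other. Then $v$ is simple and
$v+v'=v^{00}-v^{11}$. From
\[
\|v^{00}_c\|\,\|v^{11}_c\|=\|v^{01}_c\|\,\|v^{10}_c\|
\]
we get $\|v'_c\|\le(\|v_c^{01}\|+\|v_c^{10}\|)/2$, and so
$\|v'\|\le\Delta/(2\delta)$. Therefore
\[
\delta\|v\|\le\|Pv\|\le\Delta+\|v'\|\le\frac{3\Delta}{2\delta}.
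\]
Finally
$Z\le\|v\|+\|v'\|+\|v^{01}\|+\|v^{10}\|\le3\Delta/\delta^2$. \done

\vs A non-Archimedean absolute value $|\cdot|_*$ is a multiplicative
absolute value with $|s+t|_*\le\max(|s|_*,|t|_*)$. For such an absolute
value, a finite sum cannot vanish if one nonzero term is strictly
larger than all the others. We use the standard fact that every
non-Archimedean absolute value on a subfield of $\CC$ extends to $\CC$:
take the Gauss norm along a transcendence basis, then extend to the
algebraic closure \cite[Ch.~XII]{Lang}. In particular there is a
\emph{$2$-adic} one on $\CC$, for which odd integers have absolute
value $1$ and even integers have absolute value less than $1$. Its use
on a problem about real numbers follows Monsky \cite{Monsky}.

\vs{\it Definition 3 [Graded distributions].} Let $P$ be a block
distribution. Take bases $(p_\alpha)_{\alpha\in I}$ and
$(q_\beta)_{\beta\in J}$ for the functions of $x$ and of $y$, where
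$I,J\subset\mathbb Z^k$ for some $k$. Let $w_{c\alpha\beta}=Pv$, where
$v$ equals $p_\alpha\otimes q_\beta$ in block $c$ and zero elsewhere.
We call $P$ \emph{graded} for $|\cdot|_*$ if the bases, and linear
functionals $\phi_{c',\gamma}$ with $\gamma\in I+J$, can be chosen so
that
\begin{equation}\label{graded}
|\phi_{c',\gamma}(w_{c\alpha\beta})|_*\
\begin{cases}
=1&\text{if }(c',\gamma)=(c,\alpha+\beta),\\
<1&\text{otherwise.}
\end{cases}
\end{equation}
The normalization of $P$ is irrelevant here, since it can be absorbed
into the functionals.

\vs{\it Lemma 2.} If $P_1,\dots,P_n$ are graded for the same absolute
value, then $P=P_1\otimes\dots\otimes P_n$ has $\delta[P]>0$, and hence
$\Lambda[P]<1$.

\vs{\em Proof:} Take tensor products of the bases and of the
functionals, and concatenate the indices. Condition (\ref{graded}) is
preserved by multiplicativity, so $P$ is graded.

The rest follows the proof of Gauss's lemma on products of
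polynomials. Let $v\ne0$ be simple, and write
\[
v_c=\sum_{\alpha,\beta}a_c(\alpha)b_c(\beta)\,p_\alpha\otimes q_\beta .
\]
Let $\mu>0$ be the largest value of $|a_c(\alpha)b_c(\beta)|_*$, and
let $c_0$ be a block where it occurs. Let $\alpha_0$ be the
lexicographically last maximizer of $|a_{c_0}(\alpha)|_*$, and choose
$\beta_0$ likewise for $b_{c_0}$. With $\gamma_0=\alpha_0+\beta_0$,
\[
\phi_{c_0,\gamma_0}(Pv)=\sum_{c,\alpha,\beta}
a_c(\alpha)b_c(\beta)\,\phi_{c_0,\gamma_0}(w_{c\alpha\beta}).
\]
The term $(c_0,\alpha_0,\beta_0)$ has absolute value $\mu$. Terms with
$(c,\alpha+\beta)\ne(c_0,\gamma_0)$ are strictly smaller by
(\ref{graded}). Every other term has $c=c_0$ and either
$\alpha>\alpha_0$ or $\beta>\beta_0$, so it too is strictly smaller.
Thus $Pv\ne0$, and $\delta[P]>0$. Lemma 1 completes the proof. \done

\section{Doubly exponential convergence}\label{double}

Our first example will later serve as a counter, so we call it $C$.

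\vs{\it Definition 4 [The distribution $C$].} Let $c,x,y$ be
independent uniform bits. Alice receives $(c,x)$ and Bob receives
$(c,y)$. If $(x,y)\ne(1,1)$, Eve receives $(c,x,y)$. If $(x,y)=(1,1)$,
she receives $(c',x',y')$, where $(x',y')$ is uniform on the other
three pairs and, independently, the bit $c'$ equals $c$ with
probability $5/13$.

\vs{\it Theorem 2.} There is a constant $K$ such that, for all $N\ge1$,
\[
2^{-KN2^N}\le\eps_2[C^N]\le\eps_1[C^N]\le\frac1{2^{2^N+1}-3}.
\]

We prove the upper bound and positivity here. The quantitative lower
bound is in Appendix \ref{appB}.

\vs{\em Proof:} Write $\bar c=1-c$, and let $h_c$ be the uniform
distribution on Eve's three symbols that begin with $c$. Let $C_c(f,g)$
be Eve's vector, conditioned on the color $c$, when $x$ and $y$ are
weighted by $f$ and $g$. Directly from the definition,
\begin{align}
C_c(\one,\one)&=\tfrac1{13}(11h_c+2h_{\bar c})=:U_c,\label{idle}\\
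C_c(12\dd_1,\dd_1)&=\tfrac3{13}(5h_c+8h_{\bar c})
=U_c+2U_{\bar c}.\label{move}
\end{align}
For a string $s$, let $U_s$ be the tensor product of the corresponding
vectors $U_c$. It has norm $1$.

Put $M=2^N$. Let $s_0,\dots,s_{M-1},s_M=s_0$ be a cyclic Gray code,
that is, a cycle through all of $\{0,1\}^N$ which changes one bit at
each step. In block $s_k$ the parties can \emph{wait}, by using
(\ref{idle}) on every sample; this gives $U_{s_k}$. They can also
\emph{advance}, by using (\ref{move}) on the sample where $s_k$ and
$s_{k+1}$ differ and (\ref{idle}) on the rest; this gives
$U_{s_k}+2U_{s_{k+1}}$.

Let them advance in blocks $s_0,\dots,s_{M-2}$ and wait in block
$s_{M-1}$. In block $s_k$, Alice multiplies her function by $2^k$, and
both assign their function to the output $k\bmod2$. Bob is
deterministic, and $u_{01}=u_{10}=0$. Dropping the common factor
$2^{-N}$, we get a telescoping sum:
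\begin{align*}
u_{00}-u_{11}&=\sum_{k=0}^{M-2}(-2)^k(U_{s_k}+2U_{s_{k+1}})\\
&\qquad+(-2)^{M-1}U_{s_{M-1}}=U_{s_0}.
\end{align*}
So $\Delta=1$, while $Z=3(2^{M-1}-1)+2^{M-1}=2^{M+1}-3$.

For positivity, take
\begin{equation}\label{bases}
p_0=\one,\quad p_1=12\dd_1,\quad q_0=\one,\quad q_{-1}=\dd_1 .
\end{equation}
The six vectors
\begin{equation}\label{evebasis}
U_c,\quad C_c(p_1,q_0),\quad C_c(p_0,q_{-1})\qquad(c=0,1)
\end{equation}
are a basis of $\CC^6$. Indeed, $U_0,U_1$ have the same span as
$h_0,h_1$, and modulo this span the others are nonzero multiples of
$\dd_{c10}$ and $\dd_{c01}$. Let
$\phi_{c,0},\phi_{c,1},\phi_{c,-1}$ be the dual basis. The only
remaining pair, $(p_1,q_{-1})$, gives $U_c+2U_{\bar c}$. Hence $C$ is
$2$-adically graded, and Lemma 2 applies. \done

\vs The coefficient $2$ in (\ref{move}) is used twice. It is larger
than one as a real number, so a long chain leaves a relatively tiny
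remainder. It is smaller than one $2$-adically, so the remainder can
never be removed.

\section{Triply exponential convergence}\label{triple}

To gain another exponential we take a square root at each step of the
Gray code. If both parties accept a symbol with probability $z$, then
Eve's vector contains both $z$ and $z^2$. The next distribution places
these two terms where the chain can use them.

\vs{\it Definition 5 [The distribution $R$].} The color $c$ is a bit,
$x\in\{0,\dots,5\}$ and $y\in\{0,1,-2,-3\}$. Let $X_c,Y'_c,Y''_c$ be the
standard basis vectors of six of Eve's symbols, and put
$Y_c=Y_c'+Y_c''$. Set $R((c,x),(c,y),\cdot)=w_c(x,y)/66$, where
\[
\begin{array}{c|c||c|c}
(x,y)&w_c(x,y)&(x,y)&w_c(x,y)\\ \hline
(0,0)&X_c+2X_{\bar c}&(2,-2)&X_c\\
(1,1)&Y_c&(4,-2)&Y_c\\
(0,1)&2Y'_{\bar c}&(3,-3)&X_c\\
(1,0)&2Y''_{\bar c}&(5,-3)&Y_c+2X_{\bar c}
\end{array}
\]
For each of the other $16$ pairs, $w_c(x,y)$ is the basis vector of a
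new symbol, used only for that triple $(c,x,y)$. The total weight is
$17+16=33$ per color, so $R$ is normalized.

\vs{\it Theorem 3.} Every finite product of copies of $R$ and $C$ has
$\delta>0$, and hence $\Lambda<1$. Nevertheless, for $N\ge1$ and
$M=2^N$,
\begin{equation}\label{main}
1-\Lambda[R\otimes C^N]\le2^{-M2^M}.
\end{equation}

\vs{\em Proof:} Define a linear map $\Phi$, from Eve's space to a space
with basis $\ev_{c,\gamma}$, by
\begin{gather*}
\Phi X_c=\ev_{c,0},\qquad
\Phi Y'_c=\ev_{c,2}+\tfrac12\ev_{\bar c,1},\\
\Phi Y''_c=-\tfrac12\ev_{\bar c,1},
\end{gather*}
and by sending the new symbol of $(c,x,y)$ to $\ev_{c,x+y}$. The table
shows that every $\Phi w_c(x,y)$ is an integer vector congruent to
$\ev_{c,x+y}$ modulo $2$. So $R$ is $2$-adically graded, with the
standard bases and with the coordinates of $\Phi$ as functionals. The
same property holds for $C$, and Lemma 2 gives the first claim.

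For the second, extend $w_c$ bilinearly to pairs of functions and put
$m_c(z)=X_c+zY_c$. The table gives three operations, which we call
\emph{root}, \emph{hold} and \emph{reset}, respectively:
\begin{align*}
w_c(\dd_0+z\dd_1,\ \dd_0+z\dd_1)&=m_c(z^2)+2m_{\bar c}(z),\\
w_c(\dd_2+z\dd_4,\ \dd_{-2})&=m_c(z),\\
w_c(\dd_3+z\dd_5,\ \dd_{-3})&=m_c(z)+2zX_{\bar c}.
\end{align*}
Let $z_{M-1}=4^{-M}$ and $z_k=z_{k+1}^2$ for $0\le k\le M-2$. Then
$z_0=2^{-M2^M}$.

Read the color of $R$ modulo $2$, and list the $2M$ colors of
$R\otimes C^N$ as
\[
\sigma_{2k}=(k,s_k),\quad\sigma_{2k+1}=(k+1,s_k),\quad 0\le k<M.
\]
Define nonnegative vectors
\begin{align*}
V_{2k}&=m_k(z_k)\otimes U_{s_k},&&0\le k\le M-1,\\
V_{2k+1}&=m_{k+1}(z_{k+1})\otimes U_{s_k},&&0\le k\le M-2,\\
V_{2M-1}&=4^{-M}X_0\otimes U_{s_{M-1}},\\
V_{2M}&=4^{-M}X_0\otimes U_{s_0}.
\end{align*}
In block $\sigma_j$ let $A_j$ and $B_j$ be the functions with which
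Alice and Bob perform the following operations, where $0\le k\le M-2$:
\[
\begin{array}{c|l|l}
j&\text{on }R&\text{on }C^N\\ \hline
2k&\text{root, }z=z_{k+1}&\text{wait}\\
2k+1&\text{hold, }z=z_{k+1}&\text{advance}\\
2M-2&\text{reset, }z=z_{M-1}&\text{wait}\\
2M-1&\text{hold, }z=0&\text{advance}
\end{array}
\]
In the last row we also include a factor $4^{-M}$ in $A_j$. Recall that
$M$ is even. Each row then gives Eve the vector $V_j+2V_{j+1}$, up to a
normalization factor independent of $j$.

Now use $2^jA_j$ and $B_j$ in block $\sigma_j$, with output $j\bmod2$.
Again $u_{01}=u_{10}=0$. Dropping the common factor,
\begin{align*}
u_{00}-u_{11}&=\sum_{j=0}^{2M-1}(-2)^j(V_j+2V_{j+1})\\
&=V_0-4^MV_{2M}=z_0\,Y_0\otimes U_{s_0}.
\end{align*}
Thus $\Delta=2z_0$. Since $\|V_j\|\ge1$ for $j\le2M-2$,
\begin{align}
Z&=\sum_{j=0}^{2M-1}2^j\|V_j+2V_{j+1}\|\nonumber\\
&\ge3(2^{2M-2}-1)+2^{2M-2}=4^M-3.\label{Zbound}
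\end{align}
This exceeds $2$, so $\Delta/Z\le z_0$. \done

\vs Repeated squaring is the familiar way to make a polynomial system
have a very small solution. Here a chain of $2^N-1$ squarings is
carried by one sample of $R$ and $N$ samples of $C$.

\vs{\it Corollary 1.} Let $T=R\otimes C$. All the errors $\eps_r[T^N]$
are positive, and as $N\to\infty$,
\begin{gather*}
\eps_0[T^N]=2^{-\Theta(N)},\qquad\eps_1[T^N]=2^{-2^{\Theta(N)}},\\
1-\Lambda[T^N]=2^{-2^{2^{\Theta(N)}}}.
\end{gather*}

{\em Proof:} Positivity follows from Theorem 3, and then Theorem 1
gives the lower bounds. Theorems 2 and 3 give the upper bounds for
$r=1,2$. For $r=0$, let the parties accept everything and output the
parity of the colors of $C^N$. Then
$\Delta/Z=(\|U_0-U_1\|/2)^N=(9/13)^N$. \done

\vs The MESBF takes no account of failures, so the accuracy in
(\ref{main}) might seem to depend on waiting for a very rare event. The
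next theorem shows that it does not. We mask a secret codeword with the
shared data, as in Maurer's advantage distillation \cite{maurer}.

\vs{\it Theorem 4.} For every $N\ge1$ there is a protocol with public
discussion on $R\otimes C^N$ which succeeds with probability greater
than $1/500$ and whose output, given success, has
$1-\lambda\le2^{-M2^M}$.

\vs{\em Proof:} Let $c$ be the common color string. Alice privately
draws $j\in\{0,\dots,2M-1\}$ with probability $2^j/(4^M-1)$, and
announces $\kappa=c\oplus\sigma_j$. Bob recovers $j$. They accept their
strings $x,y$ with probabilities $A_j(x)/12$ and $B_j(y)$, both of which
lie in $[0,1]$, and announce their decisions. If both accept, they
output $j\bmod2$.

In both $C$ and $R$, flipping the color only permutes Eve's symbols.
Let $\Pi_\kappa$ be the permutation for the flips in $\kappa$. The joint
probability of $j$, $\kappa$, success and Eve's symbol is the vector
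\[
\frac{2^j}{4^M-1}\cdot\frac{1}{2M}\cdot\frac1{12\cdot33}\,
\Pi_\kappa(V_j+2V_{j+1}).
\]
For each $\kappa$ this is the output of Theorem 3, up to a scale factor
and a relabeling. So $\Delta/Z$ is unchanged. Summing over $j$ and the
$2M$ values of $\kappa$, and using (\ref{Zbound}), the success
probability is at least
\[
\frac{4^M-3}{396\,(4^M-1)}\ge\frac{13}{396\cdot15}>\frac1{500}.
\]
\done

\vs Consider now sequential protocols. These draw samples one at a time,
exchange finite messages, decide publicly when to stop, and must then
output a bit each. Eve keeps the transcript and her part of every
sample drawn. Formula (\ref{lam}) still applies to her countable
alphabet.

\vs{\it Corollary 2.} The optimal expected number of samples of $T$
with which a sequential protocol achieves $\lambda\ge1-\epsilon$ is
$\Theta(\log\log\log(1/\epsilon))$ as $\epsilon\to0$.

\vs{\em Proof:} Take $N=\lceil\log\log\log(1/\epsilon)\rceil$ and repeat
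the protocol of Theorem 4 until it succeeds. The failed attempts are
independent of the data of the successful one, so they do not alter
$\lambda$. The expected cost is at most $500N$.

Conversely, suppose the expected cost is $n$, and put
$N=\lfloor2n\rfloor+1$. By Markov's inequality, the transcripts that use
at most $N$ samples have total probability at least $1/2$. Each of them
defines a filtration of $T^N$. Summing their contributions to $\Delta$
gives $\epsilon\ge\eps_2[T^N]/2$, and Corollary 1 applies. \done

\section{Irrational probabilities}\label{irr}

The last two bounds of Theorem 1 need some arithmetic hypothesis, even
on alphabets of a fixed size.

\vs{\it Theorem 5.} For every sequence of positive numbers $\omega(N)$
there is a finite distribution $P$, with real probabilities and ten
symbols per honest party, such that for all $N\ge1$
\[
0<\eps_2[P^N]\le\eps_1[P^N]\le\omega(N).
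\]

{\em Proof:} Choose integers $1=n_0<n_1<\cdots$ such that
$2^{n_k-n_{k+1}}\le\min_{N\le n_k}\omega(N)$ for all $k$. For $i=0,1$
let
\[
\xi_i=\sum_{k\ge1,\ k\equiv i\ (\mathrm{mod}\ 2)}b_k2^{-n_k},
\qquad b_k\in\{0,1\}.
\]
Each $\xi_i$ has uncountably many possible values. We can therefore
choose the digits so that $2^{-\xi_0}$ and $2^{-\xi_1}$ are
algebraically independent over $\mathbb Q$. Put
\[
(\theta_0,\dots,\theta_4)=
(0,\,2^{-\xi_0},\,2^{1-\xi_0},\,2^{-\xi_1},\,2^{1-\xi_1}).
\]
Let $P$ have a binary color and $x,y\in\{0,\dots,4\}$. Before
normalization, Eve's vector is $X_c+\theta_xX_{\bar c}$ if $x=y$. If
$x\ne y$, it is the basis vector of a new symbol for $(c,x,y)$.

The field $\mathbb Q(2^{-\xi_0},2^{-\xi_1})$ is a field of rational
functions in two variables. The order of vanishing at the origin gives
it a non-Archimedean absolute value with $|\theta_x|_*<1$ for all $x$.
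Extend this to $\CC$. Then $P$ is graded: take $p_x=\dd_x$ and
$q_{-y}=\dd_y$, and map $X_c$ to $\ev_{c,0}$ and the new symbols to
$\ev_{c,x-y}$. Lemma 2 gives $\eps_2[P^N]>0$.

Given $N$, choose $k$ with $n_{k-1}\le N<n_k$. Let $\xi=\xi_i$, where
$i\not\equiv k\pmod 2$, and let $M=2^N$. The fractional part $t$ of
$M\xi$ satisfies $t\le2^{N+1-n_{k+1}}\le\omega(N)$. Choose
$\tau_0,\dots,\tau_{M-1}$ so that $\lfloor M\xi\rfloor$ of them equal
$2^{1-\xi}$ and the rest equal $2^{-\xi}$. Their product is $2^{-t}$.

In block $s_j$ of the Gray code, both parties select the letter $x$
with $\theta_x=\tau_j$ at the position that changes next, and the letter
$0$ elsewhere. This gives $X_{s_j}+\tau_jX_{s_{j+1}}$, where $X_s$
denotes a tensor product. Alice applies the weight
$\tau_0\cdots\tau_{j-1}$, and the output is $j\bmod2$. Up to a common
factor, $u_{00}-u_{11}=(1-2^{-t})X_{s_0}$, $u_{01}=u_{10}=0$ and
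$Z\ge1$. Hence $\Delta/Z\le t\le\omega(N)$. \done

\section{The singlet fraction}\label{quant}

For a bipartite state $\rho$, let $F[\rho]$ be the supremum of the
overlap $\langle\psi|\rho'|\psi\rangle$ with
$|\psi\rangle=(|00\rangle+|11\rangle)/\sqrt2$. Here $\rho'$ ranges over
the two-qubit states obtainable from $\rho$, with positive probability,
by local operations and classical communication \cite{HHH}. Every such
$\rho'$ is a mixture of outputs of product Kraus operators, so it is
enough to consider a single product operator.

To a distribution $P$ we associate the state
\[
\rho_P\propto\sum_e|\psi_e\rangle\langle\psi_e|,\qquad
|\psi_e\rangle=\sum_{a,b}P(a,b,e)|a,b\rangle .
\]
The amplitudes are the probabilities themselves, not their square
roots. Thus $\rho_P$ has rational entries when $P$ is rational, and
$\rho_{P^N}=\rho_P^{\otimes N}$.

\vs{\it Theorem 6.} If the entries of a finite-dimensional state $\rho$
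have rational real and imaginary parts, then
$1-F[\rho^{\otimes N}]$ is zero or at least $2^{-2^{2^{O(N)}}}$. The
states $\rho_C$ on $\CC^4\otimes\CC^4$ and $\rho_T$ on
$\CC^{48}\otimes\CC^{32}$ have $F<1$ for every number of copies, and as
$N\to\infty$,
\begin{align*}
1-F[\rho_C^{\otimes N}]&=2^{-2^{N+O(\log N)}},\\
1-F[\rho_T^{\otimes N}]&=2^{-2^{2^{\Theta(N)}}}.
\end{align*}

{\em Proof:} The first claim is proved in Appendix \ref{appA}. For the
rest, let $P$ be a block distribution in which Eve has $d_E$ symbols.
Let Alice's operator have complex rows $f_0,f_1$, let Bob's have rows
$g_0,g_1$, and define $u_{ij}$ by (\ref{u}). The output from $\rho_P$
has infidelity $S/W$, where
\begin{align*}
S&=\tfrac12\|u_{00}-u_{11}\|_2^2+\|u_{01}\|_2^2+\|u_{10}\|_2^2,\\
W&=\textstyle\sum_{i,j}\|u_{ij}\|_2^2,
\end{align*}
and $\|\cdot\|_2$ is the Euclidean norm. Comparing norms gives
$\Delta^2/(6d_E)\le S\le\Delta^2$ and $Z^2/(4d_E)\le W\le Z^2$. Lemma 1
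holds for complex functions, so
\[
\frac{\delta[P]^4}{54\,d_E}\le1-F[\rho_P]\le4d_E\,\eps_2[P]^2 .
\]
For $P=C^N$ or $T^N$ we have $d_E=2^{O(N)}$. The claim for $C$ follows
from Theorem 2 and the bound $\delta[C^N]\ge2^{-O(N2^N)}$ of Appendix
\ref{appB}. For $T$, Theorem 3 gives positivity and the upper bound, and
the first claim then gives the lower bound. \done

\section{Conclusion}

We have determined the fastest way in which the MESBF of a rational
distribution can approach $1$ without reaching it, up to a constant
factor in the top exponent. The answer is a triple exponential, and
each party's private randomness accounts for one of the three levels.
Jones and Masanes \cite{JM} found that local noise can raise the
secret-bit fraction. The randomness in our protocols plays a different
role: it never makes the outputs disagree, and serves only to adjust
their weights.

The examples depend on exact structure. If the marginal $P_{AB}$ has no
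zero entry, then Theorem 1 and Corollary 2 of \cite{JM} give
$1-\Lambda[P^N]\ge2^{-O(N)}$. Generic noise therefore destroys the
asymptotic effect. We have also counted samples only, and not the cost
of local computation or of precisely biased coins.

Three questions remain open.
\begin{itemize}
\item Which intermediate speeds occur for rational distributions? For
example, can the error be $2^{-\Theta(N^2)}$?
\item Theorem 4 produces one bit. Can a rational distribution with
$\Lambda[P^N]<1$ for all $N$ give a number of bits linear in $N$, with
superexponentially small error and constant success probability?
\item Theorem 6 makes no claim about success probability. Does Theorem
4 have a quantum counterpart?
\end{itemize}

\appendices

\section{Proof of Theorem 1}\label{appA}

Let $D$ be a common denominator of the entries of $P$. Implied
constants may depend on $P$.

\vs{\it No randomizing party.} There are finitely many filtrations.
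Each has $Z\le1$, and its $\Delta$ is an integer multiple of $D^{-N}$.
A nonzero error is therefore at least $D^{-N}$.

\vs{\it One randomizing party.} Introduce a variable $t_e$ for each of
Eve's strings, subject to
\begin{equation}\label{slack}
-t_e\le u_{00}(e)-u_{11}(e)\le t_e,
\end{equation}
and put $\Delta'=\sum_e[t_e+u_{01}(e)+u_{10}(e)]$. The least value of
$\Delta'$ for a given filtration is $\Delta$.

Fix one of the finitely many choices for the deterministic party and
its functions. Minimizing $\Delta'$ subject to (\ref{slack}) and $Z=1$
is then a linear program in $n=2^{O(N)}$ nonnegative variables. After
clearing denominators, its coefficients are integers of magnitude at
most $H=2^{O(N)}$. If it is feasible, the minimum occurs at a vertex.
By Cramer's rule the coordinates of a vertex have a common denominator
at most $(nH)^n$. A nonzero minimum is thus at least
$D^{-N}(nH)^{-n}\ge2^{-2^{O(N)}}$.

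\vs{\it Two randomizing parties.} We use the following case of
effective quantifier elimination \cite[Thm.~14.16]{BPR}. Let
$\Psi(\zeta,\tau)$, with $\zeta\in\mathbb R^n$ and $\tau\in\mathbb R$,
be a Boolean combination of polynomial inequalities of degree at most
$5$, with integer coefficients of at most $b$ bits. Then
$\exists\zeta\,\Psi(\zeta,\tau)$ is equivalent to a Boolean combination
of sign conditions on finitely many polynomials in $\tau$, with integer
coefficients of at most $b\,2^{O(n)}$ bits.

Let $\zeta$ list the entries of the filtration and the $t_e$. Let $\Psi$
require nonnegativity, (\ref{slack}), $Z>0$ and $\Delta'\le\tau Z$. Then
$n=2^{O(N)}$ and $b=O(N)$. The admissible $\tau$ form a half-line with
endpoint $\eps_2[P^N]$, whether or not the infimum is attained. Some
nonzero polynomial in the quantifier-free description must vanish at
this endpoint, since otherwise all the signs would be constant near it.

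By Cauchy's bound, a nonzero root of a nonzero integer polynomial whose
coefficients have magnitude at most $H$ has modulus at least $1/(1+H)$.
Here $\log H\le2^{2^{O(N)}}$, which is the third bound. \done

\vs The same argument proves the first claim of Theorem 6. Let $\zeta$
list the real and imaginary parts of the two local operators. The trace
$W$ of the unnormalized output, and its weight $S$ orthogonal to
$|\psi\rangle$, are polynomials of degree $4$ in $\zeta$. Take $\Psi$ to
be the conjunction of $W>0$ and $S\le\tau W$. Again $n=2^{O(N)}$ and
$b=O(N)$.

\section{The lower bound in Theorem 2}\label{appB}

By Lemma 1 it suffices to prove $\delta[C^N]\ge2^{-O(N2^N)}$.

We work in the bases (\ref{bases}) and (\ref{evebasis}), and now give
$q_{-1}$ the index $1$. Up to a constant factor, the map $v\mapsto Cv$
becomes the map $L$ with
\begin{gather*}
(Lv)(c,10)=v_c(1,0),\qquad(Lv)(c,01)=v_c(0,1),\\
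(Lv)(c,*)=v_c(0,0)+v_c(1,1)+2v_{\bar c}(1,1).
\end{gather*}
Let $\|\cdot\|_\infty$ be the largest modulus of a coordinate. Then
$\|L^{\otimes N}v\|_\infty\le4^N\|v\|_\infty$. Put $\eta_0=1$ and
\[
\eta_N=\min\{\|L^{\otimes N}v\|_\infty:
v\text{ simple},\ \|v\|_\infty=1\}.
\]
The changes of basis are tensor powers of fixed invertible maps, and
they preserve simplicity. Hence $\delta[C^N]\ge2^{-O(N)}\eta_N$. Lemma 2
gives $\eta_N>0$. A family whose only nonzero entry is a $1$ at
$x=y=0\cdots0$ in one block shows that $\eta_N\le1$.

We claim that $t=\eta_N/\eta_{N-1}$ satisfies
\begin{equation}\label{rec}
t\ge\frac{3^{-NM}}{2\cdot4^N},\qquad M=2^N .
\end{equation}
We may assume $t<1$. Let $v$ attain $\eta_N$.

First consider an entry $v_c(x,y)$ with $x\ne y$, and choose a position
$i$ with $x_i\ne y_i$. Fixing $(c_i,x_i,y_i)$ in $v$ leaves a simple
family on $N-1$ samples. By the form of $L$, its image under
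$L^{\otimes(N-1)}$ is a subarray of $L^{\otimes N}v$. Therefore
$|v_c(x,y)|\le t$.

Since $v_c$ has rank at most one, it follows that
$|v_c(x,x)v_c(y,y)|\le t^2$ for $x\ne y$. Form $v'$ by keeping one
diagonal entry of largest modulus in each block and setting all other
entries to zero. Then $\|v-v'\|_\infty\le t$, and $\|v'\|_\infty=1$
because $t<1$.

Let $z\in\CC^M$ list the entries kept. The $M$ coordinates of
$L^{\otimes N}v'$ that have $*$ in every position form a vector $Gz$.
The matrix $G$ has nonnegative integer entries, has column sums at most
$3^N$, and is congruent to the identity modulo $2$. Its determinant is
thus odd, and its cofactors have modulus at most $3^{N(M-1)}$. So the
absolute row sums of $G^{-1}$ are at most $M3^{N(M-1)}\le3^{NM}$. Using
$\eta_N\le t$, we obtain
\[
3^{-NM}\le\|L^{\otimes N}v'\|_\infty\le\eta_N+4^Nt\le2\cdot4^Nt .
\]
This proves (\ref{rec}). Multiplying these bounds for $1,\dots,N$
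samples gives $\eta_N\ge2^{-O(N2^N)}$. \done

\end{document}
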